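# Order-optimal Koksma–Hlawka sequences for fully supported measures on connected weighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph Koksma–Hlawka inequality bounds integration error by graph total variation times cut discrepancy. We determine, up to absolute constants, the best bound of this kind that an equal-weight sequence can achieve. To a finite connected weighted graph $G$ and a fully supported probability measure $\mu$ we attach an entropy-type integral $\Lambda(G,\mu)$. Some vertex sequence has error at most $C\Lambda(G,\mu)\,\mathrm{TV}_G(f)/m$ for every signal $f$ and every sample size $m$. Conversely, every sequence has error at least $c\Lambda(G,\mu)\,\mathrm{TV}_G(f)/m$ for infinitely many $m$, with a nonconstant $f$ depending on $m$. The upper bound is an existence result, obtained by refining a sampling schedule with the Kadison–Singer theorem. The lower bound is a graph analogue of Schmidt's theorem on irregularities of distribution.

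## 1 Classical theory of low-discrepancy sequences

For points $x_1,\dots,x_m\in[0,1]$ with star discrepancy $D_m^*$, Koksma's inequality reads

$$\Big|\frac1m\sum_{i\le m}f(x_i)-\int_0^1f\Big|\le \mathrm{Var}(f)\,D_m^*.$$

Two further facts make this an optimal error bound for sequences. The van der Corput sequence has $D_m^*=O(\log m/m)$. Schmidt [13] proved that every sequence has $D_m^*\ge c\log m/m$ infinitely often.

The note [1] proves a graph version of Koksma's inequality, recalled as (1) below. That inequality is sharp for each given sample, but it does not say how good a sample can be. The sequences constructed in [1] have constants that depend on the number of vertices or on a chosen hierarchy, and no lower bound for sequences is given there.

We supply both missing facts, for every connected weighted graph and every fully supported target.

(i) Section 4 proves the existence of a sequence whose constant is at most an absolute multiple of an explicit quantity $\Lambda(G,\mu)$.

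(ii) Section 5 proves that no sequence improves on this by more than an absolute factor.

Section 3 states the theorem and its consequences. Earlier work is discussed in Section 6.

## 2 Cuts, flows, and an entropy integral

Throughout, $G=(V,E,w)$ is connected, has $n\ge2$ vertices, and has positive edge weights. The probability measure $\mu$ is positive at every vertex. Measures are identified with vectors in $\mathbb R^V$. Products, quotients and inequalities of vectors are coordinatewise. The letters $c,C$ denote positive absolute constants.

For a symmetric function $k\ge0$ on $V\times V$, put $k(\partial S)=\sum_{u\in S,\,v\notin S}k(u,v)$. Let $\lambda$ be the minimum of $w(\partial S)$ over $\emptyset\ne S\subsetneq V$. For a sequence $v_1,v_2,\dots$, write $N_m=\sum_{i\le m}\delta_{v_i}$ and $\nu_m=N_m/m$. Set

$$\mathrm{TV}_G(f)=\sum_{\{u,v\}\in E}w_{uv}|f(u)-f(v)|,\qquad D_{\rm cut}(\nu,\mu)=\max_{\emptyset\ne S\subsetneq V}\frac{|\nu(S)-\mu(S)|}{w(\partial S)}.$$

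Theorem 3.2 of [1] states that, for every probability measure $\nu$,

$$\Big|\int f\,d\nu-\int f\,d\mu\Big|\le \mathrm{TV}_G(f)\,D_{\rm cut}(\nu,\mu).\tag{1}$$

Edge lengths $\ell\in(0,\infty)^E$ induce a shortest-path metric $d$ on $V$, with closed balls $B(v,r)$ and diameter $\Delta$. Write $\langle w,\ell\rangle=\sum_e w_e\ell_e$.

**Definition 2.1 (Entropy constant).** Put

$$\mathcal N_\mu(r)=\sum_{v\in V}\frac{\mu(v)}{\mu(B(v,r))},\qquad M(\mu,\ell)=\int_0^\Delta \mathcal N_\mu(r)\,dr,\qquad \Lambda(G,\mu)=\sup_\ell\frac{M(\mu,\ell)}{\langle w,\ell\rangle}.$$

The function $\mathcal N_\mu$ is a covering number adapted to $\mu$. Since $v\in B(x,r)$ implies $B(x,r)\subseteq B(v,2r)$, a set $U$ covered by $N$ balls of radius $r$ satisfies

$$\sum_{v\in U}\frac{\mu(v)}{\mu(B(v,2r))}\le N.\tag{2}$$

The next two lemmas are standard.

**Lemma 2.2 (Spanning trees).** The length $\mathrm{mst}(\ell)$ of a minimum spanning tree satisfies $\Delta\le\mathrm{mst}(\ell)\le2\langle w,\ell\rangle/\lambda$.

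*Proof.* The first inequality is clear. Let $b(\theta)$ count the components of $(V,\{e:\ell_e\le\theta\})$. Kruskal's algorithm gives $\mathrm{mst}(\ell)=\int_0^\infty(b(\theta)-1)\,d\theta$. When $b(\theta)\ge2$, the edges longer than $\theta$ have total weight at least $\lambda b(\theta)/2$. Integrate over $\theta$. ∎

**Lemma 2.3 (Two consequences of flow duality).** Let $k\ge0$ be symmetric.

(a) Let $\alpha\ge0$, and suppose that $|z(S)|\le\alpha\mu(S)+k(\partial S)$ for all $S\subseteq V$. Then some vector $R$ with $|R|\le\alpha\mu$ satisfies $|(z-R)(S)|\le k(\partial S)$ for all $S$.

(b) Suppose that $L,L'\ge0$ satisfy $|L(S)-L'(S)|\le k(\partial S)$ for all $S\subseteq V$. Then some nonnegative measure $\pi$ on $V\times V$ has marginals $L,L'$ and, for every $S$, gives mass at most $k(\partial S)$ to the pairs separated by $S$.

*Proof.* By max-flow/min-cut, a vector $\eta$ with $|\eta(S)|\le k(\partial S)$ for all $S$ is the divergence of a flow with capacities $k$. This is [1, Proposition 3.1], applied to each component.

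For (a), add a vertex $o$ with $z(o)=-z(V)$, joined to each $v$ with capacity $\alpha\mu(v)$. Take a flow with divergence $z$, and let $R(v)$ be its value from $v$ to $o$.

For (b), decompose a flow with divergence $L-L'$ into cycles and paths from $(L-L')^+$ to $(L'-L)^+$. Let $\pi$ record the endpoints of the paths, and put the mass $\min(L,L')$ on the diagonal. A path whose endpoints are separated by $S$ crosses $\partial S$. ∎

## 3 An optimal Koksma–Hlawka theorem for sequences

**Theorem 3.1 (Optimal error of equal-weight sequences).** There are absolute constants $c,C>0$ such that the following holds for every finite connected weighted graph $G$ with at least two vertices and every probability measure $\mu$ of full support.

(a) There is a sequence $v_1,v_2,\dots$ such that, for all $m\ge1$ and all $f:V\to\mathbb R$,

$$\Big|\frac1m\sum_{i\le m}f(v_i)-\int f\,d\mu\Big|\le\frac{C\Lambda(G,\mu)}m\,\mathrm{TV}_G(f).$$

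(b) For every sequence there are infinitely many $m$ for which some nonconstant indicator function $f$ satisfies

$$\Big|\frac1m\sum_{i\le m}f(v_i)-\int f\,d\mu\Big|\ge\frac{c\Lambda(G,\mu)}m\,\mathrm{TV}_G(f).$$

The proof occupies Sections 4 and 5. We first describe the size of $\Lambda$. Let $\mathcal N(r)$ be the least number of balls of radius $r$ that cover $V$.

**Proposition 3.2 (Range of the constant, and the worst target).** We have

$$\frac1\lambda\le\Lambda(G,\mu)\le\frac{8(1+\log n)}\lambda.\tag{3}$$

Moreover, $\sup_\mu\Lambda(G,\mu)$ is within a factor $2$ of

$$\sup_\ell\frac1{\langle w,\ell\rangle}\int_0^\Delta\mathcal N(r)\,dr.$$

*Proof.* Give length $1$ to the edges of a minimum cut and let the other lengths tend to zero. Since $M\ge\Delta\ge1$, this proves the lower bound in (3).

By (2), $\mathcal N_\mu(r)\le\mathcal N(r/2)$. A closed walk of length $2\,\mathrm{mst}(\ell)$ visits every point of a maximal $r/2$-separated set. Hence $\mathcal N(r/2)\le\min\{n,4\,\mathrm{mst}(\ell)/r\}$ for $r\le\Delta$. Integration and Lemma 2.2 give the upper bound in (3). We also obtain $M\le2\int_0^\Delta\mathcal N(r)\,dr$.

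For the reverse comparison, order $V$ as $x_1,\dots,x_n$, taking each time a point farthest from those already chosen. Let $\mu(x_i)$ be proportional to $2^{-i}$. The points at distance more than $r$ from all their predecessors form an $r$-cover. Each of them contributes at least $1/2$ to $\mathcal N_\mu(r)$. Thus $\mathcal N_\mu\ge\mathcal N/2$. ∎

**Remark 3.3 (Dependence on the target).** Both ends of (3) occur, up to constants, on the path $1,\dots,n$ with unit weights. For uniform $\mu$, the choice $\ell\equiv1$ gives $\Lambda\ge\frac12\log(2n-1)$.

Now let $\mu(i)$ be proportional to $2^{-i}$. The $i$th term of $\mathcal N_\mu(r)$ is at most $2^{-j}$ once $r\ge d(i,i-j)$. Summing gives $M\le2\sum_e\ell_e+2\Delta$, so $\Lambda\le4$.

In both cases the constant of the largest-deficit sequence in [1, Theorem 4.3] is $(n-1)\lfloor n/2\rfloor$.

## 4 Sequences from spread couplings

For $0<t\le1$, a *$t$-spread coupling* is a symmetric function $k\ge0$ on $V\times V$ with

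$$\sum_uk(v,u)=\mu(v),\qquad k(u,v)\le\mu(u)\mu(v)/t.$$

Fix an integer $h$ with $16^{-h}\le\min_v\mu(v)$.

**Proposition 4.1 (Couplings with small cuts).** There are $16^{-j}$-spread couplings $k_j$, for $0\le j\le h$, such that

$$\sum_j16^jk_j(\partial S)\le3\Lambda(G,\mu)\,w(\partial S)\qquad(S\subseteq V).$$

*Proof.* Consider all choices of the couplings, and all fractional routings of the demands $\sum_j16^jk_j(u,v)$ between unordered pairs along simple paths. The resulting edge loads form a compact convex set $\mathcal P\subset\mathbb R^E$. It suffices to find $x\in\mathcal P$ with $x\le3\Lambda w$. By the separation theorem, it is enough to find, for each positive $\ell$, some $x\in\mathcal P$ with $\langle x,\ell\rangle\le3M(\mu,\ell)$.

Fix $\ell$ and $j$. Let $\rho_j(v)$ be the least $r$ with $\mu(B(v,r))\ge16^{-j}$. Scan the vertices in nondecreasing order of $\rho_j$. Declare $v$ a center if every earlier center is at distance more than $2\rho_j(v)$. Then assign each vertex to a nearest center.

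Each $v$ is within $2\rho_j(v)$ of its center. Distinct centers $y,y'$ satisfy $d(y,y')>2\rho_j(y)$, so the cluster of $y$ contains $B(y,\rho_j(y))$. Put $k_j(u,v)=\mu(u)\mu(v)/\mu(U)$ when $u,v$ lie in the same cluster $U$, and $k_j(u,v)=0$ otherwise. This coupling is $16^{-j}$-spread.

Routing along shortest paths and using the triangle inequality through the centers gives

$$\langle x,\ell\rangle\le2\sum_v\mu(v)\sum_j16^j\rho_j(v).$$

Finally,

$$\sum_j16^j\rho_j(v)=\int_0^\Delta\sum_j16^j\,\mathbf 1\big[\mu(B(v,r))<16^{-j}\big]\,dr\le\frac{16}{15}\int_0^\Delta\frac{dr}{\mu(B(v,r))}.\qquad∎$$

Theorem 3.1(a) follows from (1), Proposition 4.1, and the next theorem, in which the graph plays no role.

**Theorem 4.2 (Couplings control all prefixes).** Given any $16^{-j}$-spread couplings $k_j$, $0\le j\le h$, there is a sequence with

$$|N_m(S)-m\mu(S)|\le C\sum_{j=0}^h16^jk_j(\partial S)\qquad(m\ge1,\ S\subseteq V).$$

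The proof assigns samples to time windows and repeatedly shortens the windows.

### 4.1 A rounding lemma

We use the higher-rank form of the theorem of Marcus, Spielman and Srivastava [11], due to Cohen, Brändén and Bownik. See [3, Theorem 1.1] and [4, Theorem 6.1].

> Let $X_1,\dots,X_q$ be independent, finitely valued, positive semidefinite random matrices with $\sum_i\mathbb EX_i\preceq I$ and $\mathbb E\operatorname{tr}X_i\le\delta$. Then $\|\sum_iX_i\|\le(1+\sqrt\delta)^2$ with positive probability.

Add the matrix $I-\sum_i\mathbb EX_i$ to the family, split into deterministic pieces of trace at most $\delta$. For $\delta\le1$ we obtain an outcome with

$$\sum_i(X_i-\mathbb EX_i)\preceq3\sqrt\delta\,I.\tag{4}$$

**Lemma 4.3 (Simultaneous rounding on all sets).** Let $k$ be $t$-spread and let $\tau t\ge2^{36}$. Let $a\sim s$ be a relation between two countable sets in which each $a$ is related to at most $32$ indices $s$. Let $p_a$ be probability vectors with $\sum_{a\sim s}p_a\le3\tau\mu$ for every $s$.

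Suppose that the families of random vectors $(\xi_{a,s})_{s:\,a\sim s}$ are finitely valued and independent for different $a$, with $\mathbb E\xi_{a,s}=0$ and $|\xi_{a,s}|\le2p_a$. Then one can choose a value of each family so that $z_s=\sum_{a\sim s}\xi_{a,s}$ satisfies

$$|z_s(S)|\le\frac{\tau}{1600}\mu(S)+18\tau\,k(\partial S)\qquad\text{for all }s\text{ and }S.$$

*Proof.* Each $s$ is related to at most $3\tau$ indices $a$. By compactness we may therefore assume that both index sets are finite.

Work in $L^2(\mu)$, and put $b_v(u)=k(v,u)/(\mu(v)\mu(u))$. This is a probability density bounded by $1/t$, so $\|b_v\|^2\le1/t$. For $z\in\mathbb R^V$ define

$$\mathsf A(z)=\sum_vz(v)\,b_v\otimes b_v.$$

Then $\operatorname{tr}\mathsf A(p_a)\le1/t$. Jensen's inequality gives $\sum_v\mu(v)\langle b_v,f\rangle^2\le\|f\|^2$, so $\mathsf A(\mu)\preceq I$.

Let $X_a$ be block diagonal, with blocks indexed by $(s,\pm)$. Its block is $\mathsf A(p_a\pm\xi_{a,s}/2)/(3\tau)$ if $a\sim s$, and zero otherwise. These matrices are positive semidefinite, $\sum_a\mathbb EX_a\preceq I$, and $\operatorname{tr}X_a\le64/(3\tau t)\le2^{-31}$. By (4), some outcome has

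$$\|\mathsf A(z_s)\|\le18\tau\cdot2^{-31/2}\le\tau/1600\qquad\text{for all }s.$$

Fix $S$, and let $\phi(v)=\langle b_v,\mathbf 1_S\rangle\in[0,1]$. Then

$$\Big|\sum_vz_s(v)\phi(v)^2\Big|=|\langle\mathbf 1_S,\mathsf A(z_s)\mathbf 1_S\rangle|\le\frac\tau{1600}\mu(S).$$

The function $|\mathbf 1_S-\phi^2|$ is at most $2(1-\phi)$ on $S$ and at most $\phi$ off $S$. Its $\mu$-integral is therefore at most $3k(\partial S)$. Since $|z_s|\le6\tau\mu$, the lemma follows. ∎

### 4.2 Refining a schedule

Put $\varepsilon=1/100$. A *token* is a pair $a=(v,j)\in V\times\mathbb Z$, and its vertex is $v(a)=v$.

**Definition 4.4 (Schedule).** A schedule of mesh $\tau$ assigns a time $c_a\in\tau\mathbb Z$ and a probability vector $p_a$ to each token, and a vector $R_s$ to each $s\in\tau\mathbb Z$, so that

$$L_s:=\sum_{a:\,c_a=s}p_a=\tau\mu+R_{s+\tau}-R_s,\qquad|R_s|\le\varepsilon\tau\mu.\tag{5}$$

In particular $(1-2\varepsilon)\tau\mu\le L_s\le(1+2\varepsilon)\tau\mu$, so each time carries finitely many tokens.

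A token will be sampled at $v(a)$, although (5) counts it as spread out according to $p_a$. The error this causes on a set $S$ is

$$\gamma_a(S)=|\mathbf 1_S(v(a))-p_a(S)|\ \ge\ p_a(S)\,p_a(V\setminus S).\tag{6}$$

**Lemma 4.5 (Refinement).** Let $(c,p,R)$ be a schedule of mesh $\tau$, and let $k$ be $t$-spread with $\tau t\ge2^{36}$. There is a schedule $(c',p',R')$ of mesh $\tau'=\tau/16$, with $c_a\le c'_a<c_a+2\tau$, that has the following properties. For $s\in\tau'\mathbb Z$ put

$$Z_s=\{a:\ c_a<s<c_a+2\tau,\ |c'_a-s|>3\tau'\},$$

$$\kappa_s(u,v)=18\tau k(u,v)+6\varepsilon\sum_{a\in Z_s}p_a(u)p_a(v).$$

(a) For every $s_0\in\tau\mathbb Z$, the vector

$$e_s=R_{s_0}-R'_s+(s_0-s+\varepsilon\tau)\mu+\sum_a\big(\mathbf 1[c'_a<s]-\mathbf 1[c_a<s_0]\big)p_a$$

satisfies $|e_s(S)|\le\kappa_s(\partial S)$ for all $S$.

(b) With $\gamma'_a$ defined from $p'_a$, every $S$ satisfies

$$\sum_{c'_a=s}\gamma'_a(S)\le\sum_{c'_a=s}\gamma_a(S)+\kappa_s(\partial S)+\kappa_{s+\tau'}(\partial S).$$

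*Proof.* **Random new times.** For $s\in\tau\mathbb Z$ let $\zeta_s=(R_{s+\tau}+\varepsilon\tau\mu)/L_s$, so that $0\le\zeta_s\le3\varepsilon$. For a token with $c_a=s$ put

$$\alpha_a=\sum_v\zeta_s(v)p_a(v),\qquad\theta_a=(\zeta_s-\alpha_a)p_a.$$

Then $|\theta_a|\le3\varepsilon p_a$ and

$$\sum_{c_a=s}(\alpha_ap_a+\theta_a)=R_{s+\tau}+\varepsilon\tau\mu.\tag{7}$$

Also $\theta_a(S)=\sum_{v\in S,\,u\notin S}p_a(v)p_a(u)(\zeta_s(v)-\zeta_s(u))$, whence

$$|\theta_a(S)|\le3\varepsilon\,p_a(S)\,p_a(V\setminus S).\tag{8}$$

Choose the times $c'_a\in\tau'\mathbb Z$ independently. With probability $1-\alpha_a$, take $c'_a$ uniform among the $16$ grid points of $[c_a,c_a+\tau)$. Otherwise take it uniform among those of $[c_a+\tau,c_a+2\tau)$.

For $s\in\tau'\mathbb Z$ define

$$y_s=R_{s_0}+(s_0-s+\varepsilon\tau)\mu+\sum_a\big(\mathbf 1[c'_a<s]-\mathbf 1[c_a<s_0]\big)p_a.$$

The sum is finite, and by (5) the vector $y_s$ does not depend on $s_0\in\tau\mathbb Z$. For $s\in\tau\mathbb Z$, taking $s_0=s$ and using (7) gives $\mathbb Ey_s=\sum_{c_a=s-\tau}\theta_a$. Between consecutive points of $\tau\mathbb Z$, the vector $\mathbb Ey_s$ is affine in $s$. Write $a\sim s$ when $c_a<s<c_a+2\tau$. It follows that

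$$\mathbb Ey_s=\sum_{a\sim s}\beta_{a,s}\theta_a,\qquad\beta_{a,s}=1-\frac{|s-c_a-\tau|}{\tau}\in[0,1].$$

**Rounding.** The event $|c'_a-s|>3\tau'$ has probability at least $9/16$. Let $\omega_{a,s}\in[0,2]$ be its indicator divided by its probability. Put $f_s=\sum_{a\sim s}\omega_{a,s}\beta_{a,s}\theta_a$. Then $\mathbb Ef_s=\mathbb Ey_s$, and $y_s-f_s=\sum_{a\sim s}\xi_{a,s}$, where

$$\xi_{a,s}=\big(\mathbf 1[c'_a<s]-\mathbb P(c'_a<s)\big)p_a-(\omega_{a,s}-1)\beta_{a,s}\theta_a.$$

These vectors have mean zero, and $|\xi_{a,s}|\le2p_a$. Each $a$ is related to $31$ indices $s$. Each $s$ is related to the tokens of at most two old times, so $\sum_{a\sim s}p_a\le3\tau\mu$.

Fix the times $c'_a$ using Lemma 4.3. Since $\tau/1600=\varepsilon\tau'$, Lemma 2.3(a) gives vectors $R'_s$ with

$$|R'_s|\le\varepsilon\tau'\mu,\qquad|(y_s-f_s-R'_s)(S)|\le18\tau k(\partial S).$$

Only tokens of $Z_s$ contribute to $f_s$, and $e_s=y_s-R'_s$. Hence (8) proves (a).

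**Restoring (5).** Put $\widetilde L_s=\sum_{c'_a=s}p_a$ and $L'_s=\tau'\mu+R'_{s+\tau'}-R'_s\ge0$. The identity $y_{s+\tau'}-y_s=\widetilde L_s-\tau'\mu$ gives

$$\widetilde L_s-L'_s=e_{s+\tau'}-e_s.$$

Apply Lemma 2.3(b) with capacities $\kappa_s+\kappa_{s+\tau'}$ to obtain $\pi_s$ with marginals $\widetilde L_s$ and $L'_s$. For $c'_a=s$ set

$$p'_a(u)=\sum_{v:\,\widetilde L_s(v)>0}p_a(v)\frac{\pi_s(v,u)}{\widetilde L_s(v)}.$$

These are probability vectors with sum $L'_s$, so (5) holds for the new schedule. Moreover, $\sum_{c'_a=s}|p'_a(S)-p_a(S)|$ is at most the $\pi_s$-mass of the pairs separated by $S$. This proves (b). ∎

### 4.3 Summing over the scales

The cost $\kappa_s$ involves only tokens that land away from $s$. This allows us to charge each token at most once when we follow a fixed time through all the refinements.

*Proof of Theorem 4.2.* Let $\tau_i=2^{36}16^{h-i}$ for $0\le i\le h+1$. Start from the schedule

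$$c^0_{(v,j)}=\tau_0\Big\lfloor\frac j{\tau_0\mu(v)}\Big\rfloor,\qquad p^0_a=\delta_{v(a)},\qquad R^0_s(v)=\lceil s\mu(v)\rceil-s\mu(v).$$

It satisfies (5), because $c^0_{(v,j)}<s$ is equivalent to $j<s\mu(v)$ for $s\in\tau_0\mathbb Z$, and $\varepsilon\tau_0\mu(v)\ge1$. For $i=0,\dots,h$, apply Lemma 4.5 with $k_{h-i}$ to obtain $(c^{i+1},p^{i+1},R^{i+1})$.

Fix a set $S$ and a real number $x$. Put $\Theta_i=18\tau_ik_{h-i}(\partial S)$ and $\Theta=\sum_{i\le h}\Theta_i$. Define

$$s_i=\tau_i\lfloor x/\tau_i\rfloor,\qquad b_i=s_i-2\tau_i,\qquad A_i=\{a:\ b_i\le c^i_a\le s_i\}.$$

Let $s$ be one of the four points of $\tau_{i+1}\mathbb Z$ in $[b_{i+1},s_{i+1}+\tau_{i+1}]$. These points lie in $(s_i-\tau_i,s_i+\tau_i]$. Since $c_a^i\le c_a^{i+1}<c_a^i+2\tau_i$, at step $i$ we have

$$A_{i+1}\subseteq A_i,\qquad Z_s\subseteq A_i\setminus A_{i+1}.$$

Let $\Gamma_i$ and $\Gamma_i^-$ be the sums of $\gamma^i_a(S)$ over $A_i$ and over $A_i\setminus A_{i+1}$, respectively. By (6), each of the four points satisfies

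$$\kappa_s(\partial S)\le\Theta_i+6\varepsilon\Gamma_i^-.\tag{9}$$

Summing Lemma 4.5(b) over the three times that define $A_{i+1}$ gives

$$\Gamma_{i+1}\le\Gamma_i-\Gamma_i^-+6(\Theta_i+6\varepsilon\Gamma_i^-)\le\Gamma_i-\tfrac12\Gamma_i^-+6\Theta_i.$$

Since $\Gamma_0=0$ and $\Gamma_{h+1}\ge0$, we conclude that

$$\sum_{i\le h}\Gamma_i^-\le12\Theta.\tag{10}$$

For $s\in\tau_i\mathbb Z$ define

$$F_i(s)=\sum_a\big(\mathbf 1[c^i_a<s]-\mathbf 1[c^0_a<0]\big)\mathbf 1_S(v(a))-s\mu(S)-R^i_s(S).$$

Then $F_0\equiv0$. With $e_{b_{i+1}}$ as in Lemma 4.5(a),

$$\begin{aligned}&F_{i+1}(b_{i+1})-F_i(b_i)+\varepsilon\tau_i\mu(S)\\&\quad=e_{b_{i+1}}(S)+\sum_a\big(\mathbf 1[c^{i+1}_a<b_{i+1}]-\mathbf 1[c^i_a<b_i]\big)\big(\mathbf 1_S(v(a))-p^i_a(S)\big).\end{aligned}$$

If $c^i_a<b_i$, then $c^{i+1}_a<s_i-\tau_i<b_{i+1}$. So only tokens of $A_i\setminus A_{i+1}$ contribute to the last sum. By (9), the right side has absolute value at most $\Theta_i+2\Gamma_i^-$. Summing over $i$ and using (10),

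$$\Big|F_{h+1}(b_{h+1})+\varepsilon\mu(S)\sum_{i\le h}\tau_i\Big|\le25\Theta.$$

Write $\tau=\tau_{h+1}=2^{32}$. As $x$ varies, $b_{h+1}$ takes every value in $\tau\mathbb Z$. Comparing the values $0$ and $b\ge0$ gives

$$\big|\#\{a:\ 0\le c^{h+1}_a<b,\ v(a)\in S\}-b\mu(S)\big|\le50\Theta+2\varepsilon\tau.$$

List the tokens with $c_a^{h+1}\ge0$ in order of time, and let $v_1,v_2,\dots$ be their vertices. By (5), each time carries at most $2\tau$ tokens, and the number of tokens in $[0,b)$ is within $2\varepsilon\tau$ of $b$. Therefore

$$|N_m(S)-m\mu(S)|\le50\Theta+3\tau\le C\Big(1+\sum_j16^jk_j(\partial S)\Big).$$

It remains to absorb the term $1$. By complementation we may assume $0<\mu(S)\le1/2$. Choose $j\le h$ with $1/32<16^j\mu(S)\le1/2$. The spread condition gives

$$k_j(\partial S)\ge\mu(S)-16^j\mu(S)^2\ge\mu(S)/2.$$

Hence $16^jk_j(\partial S)\ge1/64$. ∎

## 5 Irregularities of distribution on a graph

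Fix a sequence with $\Pi:=\sup_m mD_{\rm cut}(\nu_m,\mu)<\infty$, and fix lengths $\ell$. We shall prove that $M(\mu,\ell)\le C\Pi\langle w,\ell\rangle$.

Let $S$ be a side of a minimum cut with $\mu(S)\le1/2$. Some $v_m$ lies in $S$, and at that step $N_m(S)-m\mu(S)$ increases by at least $1/2$. Thus $\Pi\ge1/(4\lambda)$, and Lemma 2.2 gives

$$\Delta\le\mathrm{mst}(\ell)\le8\Pi\langle w,\ell\rangle.\tag{11}$$

Choose an absolute integer $K$ so large that

$$\sum_{1\le i\le K/100}\Big(\frac{K-1}{30i}-1\Big)\ge100K.\tag{12}$$

Fix a power of two $Q\ge40K$ and put $r_j=Q^{-j}$. Rescale $\ell$ so that $\Delta=1/(4Q)$.

### 5.1 A height function

An *$r$-chain* is a finite list of vertices with consecutive distances at most $r$. Given $g:V\to\mathbb R$, let $U_j(v)$ be the set of vertices reachable from $v$ by an $r_j$-chain inside $\{u:|g(u)-g(v)|\le r_j\}$.

**Lemma 5.1 (Height function).** There is a function $g$ with $|g(u)-g(v)|\le2Q\,d(u,v)$ such that, for all $j\ge1$ and all $v$, at least one of the following holds:

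(i) $U_j(v)\subseteq B(v,Kr_j)$;

(ii) $B(v,2Kr_j)$ contains $100K$ vertices at pairwise distances greater than $r_j$.

*Proof.* Let $d_j(u,v)\in[0,\infty]$ be the least total length of an $r_j$-chain from $u$ to $v$. Then $d=d_0\le d_1\le\cdots$. Let $Y_j$ be a maximal set whose pairwise $d_j$-distances exceed $5Kr_j$. Starting with $g_{-1}=0$, define

$$g_j(v)=\min_{y\in Y_j}\big(g_{j-1}(y)+d_j(y,v)\big).$$

By induction, $g_j$ is $1$-Lipschitz for $d_j$, and $g_{j-1}\le g_j\le g_{j-1}+10Kr_j$. The limit $g$ therefore satisfies $0\le g-g_j\le r_j$. If $r_{j+1}<d(u,v)\le r_j$, then

$$|g(u)-g(v)|\le d(u,v)+r_j\le2Q\,d(u,v).$$

From any vertex, follow a shortest $r_j$-chain to a point of $Y_j$ that attains the minimum defining $g_j$. Along this chain, $g_j$ decreases by exactly the length travelled. We call such a chain a *descent*.

Suppose that (i) fails, and write $r=r_j$. Then some $r$-chain from $v$ reaches $d_j$-distance more than $Kr$ while $|g_j-g_j(v)|\le2r$ along it. Fix $1\le i\le K/100$ and put $z=10ir$. For each integer $q\ge0$ with $3qz\le(K-1)r$, choose a point $u_q$ on the chain with

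$$3qz\le d_j(v,u_q)\le3qz+r.$$

There are at least $(K-1)/(30i)$ such points. Their pairwise $d_j$-distances are at least $3z-r>2z$.

At most one $u_q$ has a descent shorter than $z$. Indeed, such a descent ends within $d_j$-distance $2Kr$ of $v$, where $Y_j$ has at most one point. That point is within $z$ of at most one $u_q$.

On the descent from each remaining $u_q$, choose $u'_q$ with $z\le d_j(u_q,u'_q)\le z+r$. These points lie in $B(v,2Kr)$, and their pairwise $d_j$-distances are at least $z-3r>r$. They also satisfy

$$z-2r\le g_j(v)-g_j(u'_q)\le z+3r.$$

So points obtained from different values of $i$ are at $d_j$-distance at least $5r$. Finally, $d_j>r$ implies $d>r$. Now (12) gives (ii). ∎

Fix this function $g$, and put

$$\Sigma=\sum_{j\ge1}r_j\sum_v\frac{\mu(v)}{\mu(U_j(v))}.$$

**Lemma 5.2 (Reduction to the height function).** We have $M(\mu,\ell)\le12KQ\,\Sigma+Q\,\mathrm{mst}(\ell)$.

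*Proof.* Among the vertices for which (i) fails at scale $j$, choose a maximal set $P_j$ with pairwise distances greater than $6Kr_j$. This set is empty for large $j$. Applying (2) to the failing vertices and (i) to the others,

$$\mathcal N_\mu(12Kr_j)\le|P_j|+\sum_v\frac{\mu(v)}{\mu(U_j(v))}.$$

Since $\mathcal N_\mu$ is nonincreasing, $M\le12KQ\sum_{j\ge1}r_j\mathcal N_\mu(12Kr_j)$. It therefore suffices to prove

$$16K\sum_{j\ge1}r_j|P_j|\le\mathrm{mst}(\ell).\tag{13}$$

Regard each edge $e$ as a segment of length $\ell_e$. A minimum spanning tree becomes a connected subset $\mathcal T$ of the resulting length space. Cover $\mathcal T$ by finitely many very small balls whose radii sum to at most $\mathrm{mst}(\ell)$.

Process the indices $j$ with $P_j\neq\emptyset$ in decreasing order. In round $j$, simultaneously for all $x\in P_j$, remove the balls centered within $3Kr_j$ of $x$, and insert the ball of radius $4Kr_j$ about $x$. At the start of round $j$ all radii are at most $r_j/10$, because $Q\ge40K$. So the family remains a cover. Different points of $P_j$ remove different balls.

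Let $u$ be one of the $100K$ vertices that (ii) supplies for $x$. On $\mathcal T$, the function $d(u,\cdot)$ takes every value in $[0,2r_j/5]$. The balls covering the corresponding points are centered within $r_j/2$ of $u$, and their radii sum to at least $r_j/5$. These families of balls are disjoint for different $u$, and all of them are removed.

Thus each $x\in P_j$ lowers the sum of the radii by at least $20Kr_j-4Kr_j$. This proves (13). ∎

### 5.2 A Riesz product

**Lemma 5.3 (The height function forces discrepancy).** We have $\Sigma\le2^{20}Q\,\Pi\langle w,\ell\rangle$.

*Proof.* The range of $g$ has length at most $2Q\Delta=1/2$. Add a constant so that $\min g=\vartheta\in[0,1/2)$. Then $g$ takes values in $[0,1)$, and the sets $U_j(v)$ are unchanged. We shall average over $\vartheta$ at the end.

**Cells.** At level $i\ge0$, join $u$ and $v$ if $d(u,v)\le2^{-i}$ and $g(u),g(v)$ lie in the same half-open dyadic interval of length $2^{-i}$. The connected components are the *cells* of level $i$. Cells of different levels are regarded as distinct, and together they form a tree with root $V$. Write $I_X$ for the dyadic interval of a cell $X$, and put

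$$\psi_X(v)=\mathbf 1_X(v)\operatorname{dist}(g(v),\partial I_X).$$

Let $T_X$ be the integer power of two with $1/4<T_X\mu(X)\le1/2$. Fix an integer $J$. *Mark* the root, and mark each cell of level at most $J$ whose value $T_X$ differs from that of its parent. Along a branch, the marked cells have strictly increasing values $T_X$.

**Haar functions in time.** Let $x$ be uniform in $[0,T)$, where $T$ is a large power of two. Until the last step of the proof, $\mathbb E$ denotes the average over $x$.

For a marked cell $X$, call a dyadic subinterval of $[0,T)$ of length $T_X$ *free* if it contains no index $m$ with $v_m\in X$. Since $\Pi<\infty$, for large $T$ we have $N_T(X)\le\frac32T\mu(X)\le\frac34T/T_X$. So at least a quarter of these intervals are free.

Let $\sigma_X(x)$ equal $1$ on the first half of each free interval, $-1$ on its second half, and $0$ elsewhere. For unmarked cells set $\sigma_X=0$. We use the following orthogonality property.

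(∗) A nonempty product of functions $\sigma_X$, over distinct marked cells of one branch, has integral zero on every dyadic interval whose length is at least the smallest $T_X$ involved.

This holds because the other factors are constant on each dyadic interval of that smallest length.

**The test function.** For each $x$, define increasing affine functions $\chi_X$ on the closed intervals $\overline{I_X}$, with slopes $W_X$. At the root, $\chi_V$ is the identity. For a child $X'$ of $X$, let $\chi_{X'}$ be the restriction to $\overline{I_{X'}}$ of

$$y\longmapsto\chi_X(y)+\tfrac12\sigma_XW_X\operatorname{dist}(y,\partial I_X).$$

This last function is increasing and has the same range as $\chi_X$. The slope $W_X$ is a product of factors $1\pm\sigma_Y/2$ over the strict ancestors $Y$ of $X$, with signs independent of $x$. By (∗), $\mathbb EW_X=1$ and $\mathbb E[\sigma_XW_X]=0$.

Let $H(v)=\chi_X(g(v))$, where $X$ is the cell of level $J+1$ containing $v$. Then $0\le H\le1$ and

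$$H-g=\frac12\sum_X\sigma_XW_X\psi_X,\qquad\mathbb EH=g.\tag{14}$$

We claim that $\mathbb E|H(u)-H(v)|\le2Q\,d(u,v)$. If $u,v$ share a cell of level $J+1$, the left side equals $|g(u)-g(v)|$. Otherwise let $X$, of level $i$, be their last common cell.

- If $g(u)$ and $g(v)$ lie in different halves of $I_X$, then $H(u)-H(v)$ has a fixed sign. The left side again equals $|g(u)-g(v)|$.
- If they lie in the same half, then $d(u,v)>2^{-i-1}$. Both values of $H$ lie in the range of $\chi_X$, whose expected length is $2^{-i}<2d(u,v)$.

This proves the claim. Consequently $\mathbb E\,\mathrm{TV}_G(H-g)\le4Q\langle w,\ell\rangle$.

Put $\eta_x=N_{\lfloor x\rfloor}-x\mu$. By (1) and the bound $|H-g|\le1$,

$$\mathbb E\int(H-g)\,d\eta_x\le4Q\Pi\langle w,\ell\rangle+1\le36Q\Pi\langle w,\ell\rangle.\tag{15}$$

The last step uses $1=4Q\Delta$ and (11).

**The contribution of a marked cell.** Let $I$ be a free interval for $X$, with midpoint $x_0$. On $I$, the function $x\mapsto\int\psi_X\,d\eta_x$ is affine with slope $-\int\psi_X\,d\mu$. By (∗), $\int_I\sigma_XW_X\,dx=0$. Hence

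$$\int_I\sigma_XW_X\Big(\int\psi_X\,d\eta_x\Big)dx=\Big(\int\psi_X\,d\mu\Big)\int_IW_X|x-x_0|\,dx.$$

Remove from $W_X$ the factor of the marked ancestor with $T_Y=T_X/2$, if there is one. That factor is at least $1/2$. By (∗), the remaining product has average $1$ on each quarter of $I$. The two outer quarters therefore give $\int_IW_X|x-x_0|\,dx\ge T_X^2/16$.

There are at least $T/(4T_X)$ free intervals, and $T_X>1/(4\mu(X))$. So (14) and (15) yield

$$\frac1{512}\sum_{X\text{ marked}}\frac{\int\psi_X\,d\mu}{\mu(X)}\le36Q\Pi\langle w,\ell\rangle.\tag{16}$$

**Recovering all the scales.** Let $X_i(v)$ be the cell of level $i$ containing $v$. Call $i$ *central* for $v$ if $g(v)$ lies in the middle half of $I_{X_i(v)}$. Divide $0,\dots,J$ into maximal runs on which $T_{X_i(v)}$ is constant. Each run starts with a marked cell $X$, and $\mu(X)\le2\mu(X_i(v))$ throughout the run.

The quantity $\psi_{X_i(v)}(v)$ is nonincreasing in $i$. If the run has a central level, and $i_0$ is the first one, then

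$$\psi_X(v)\ge\frac{2^{-i_0}}4\ge\frac18\sum_{i\text{ central, in the run}}2^{-i}.$$

It follows that

$$\sum_{X\text{ marked}}\frac{\psi_X(v)}{\mu(X)}\ge\frac1{16}\sum_{i\le J\text{ central}}\frac{2^{-i}}{\mu(X_i(v))}.$$

When $2^{-i}=r_j$ with $j\ge1$, we have $X_i(v)\subseteq U_j(v)$. For uniform $\vartheta\in[0,1/2)$, such a level is central with probability $1/2$. Integrate against $\mu$, apply (16), average over $\vartheta$, and let $J\to\infty$. This gives $\Sigma\le32\cdot512\cdot36\,Q\Pi\langle w,\ell\rangle$. ∎

*Proof of Theorem 3.1(b).* Lemmas 5.2 and 5.3, together with (11), give $\Lambda(G,\mu)\le C_0\Pi$ for every sequence, with an absolute constant $C_0$.

Suppose that $mD_{\rm cut}(\nu_m,\mu)\le\Lambda/(3C_0)$ for all $m\ge m_0$. Then the sequence $v_{m_0+1},v_{m_0+2},\dots$ has $\Pi\le2\Lambda/(3C_0)$, a contradiction. So $mD_{\rm cut}(\nu_m,\mu)>\Lambda/(3C_0)$ infinitely often. For each such $m$, take $f=\mathbf 1_S$ with $S$ attaining the cut discrepancy. ∎

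## 6 Interpretation and related work

Theorem 3.1 can be summarized as

$$\inf_{(v_i)}\ \sup_{m\ge1}\ mD_{\rm cut}(\nu_m,\mu)\ \asymp\ \Lambda(G,\mu).$$

The left side optimizes over infinite sequences, while the right side involves only the masses of metric balls.

The proof also makes the optimal constant computable up to an absolute factor. In the proof of Proposition 4.1, the number $\min_{x\in\mathcal P}\max_e x_e/w_e$ is at most $3\Lambda$. By Theorems 4.2 and 3.1(b), it is at least $c\Lambda$. Written with edge flows, it is the value of a linear program of size polynomial in $n$ and $h$.

Three questions are not addressed here.

1. Can a sequence as in Theorem 3.1(a) be found efficiently?
2. What are reasonable values of the absolute constants? Those obtained above are very large.
3. Does the lower bound hold when $\mu$ vanishes at some vertices?

The closest earlier work is [1], which supplies the problem and inequality (1). Recent results in graph theory give bounds in terms of edge connectivity. Jafari's cycle-space approximation [8], based on the method of Alon, Bucić and Davies [2], rounds a single demand vector to an integer vector with congestion $O(1/\lambda)$. The strong thin tree theorem [12], combined with binary splitting of a depth-first order, also yields sequences with cut discrepancy $O(\log n/(\lambda m))$. We therefore do not claim that consequence of (3) as new. By Remark 3.3, no bound that ignores $\mu$ can match Theorem 3.1. Neither of these results is used in our proofs.

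Other work on graph quadrature uses spectral or kernel-based error measures [5, 10]. The dependence of star discrepancy on the target measure is studied in [6].

Several techniques are borrowed. The clustering in Proposition 4.1 is the filtering method of Lin and Vitter [9], and its duality argument follows the pattern of oblivious routing [15]. The logarithmic estimate in (3) is the usual analysis of greedy online Steiner trees [16]. The functions $g_j$ are McShane extensions. The shortening argument in Lemma 5.2 is in the spirit of the analyst's traveling salesman theorem [14]. The use of empty intervals and a Riesz product in Lemma 5.3 comes from Roth's method as developed by Halász [7].
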